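\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathbb W}
\newcommand{\err}{\mathcal E}
\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}
\newcommand{\w}{\mathbf w}

\title{Optimal Strong Approximation and Sequential Testing for Adaptive Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential tests for bandit experiments are calibrated as if the test statistic were a Brownian motion in information time. For the urn bandit (UNB) process, Yang, Yan and Jiang (2026) justified this by a functional central limit theorem (FCLT) under bounded third moments. We replace the weak limit by an almost sure approximation with optimal error, for a class of adaptive designs that contains the UNB process. Rewards may be correlated across arms, their laws may vary in time, and arms may be sampled at different sublinear rates. At information level $I$, the score statistic lies within $O(\log I)$ of a time-changed Brownian motion under exponential moments, and within $o(I^{1/p})$ under $L^p$ domination, for any $p>2$. The reward estimators admit a joint approximation with the corresponding error for each arm. We also show that the usual information can be the wrong clock. For two correlated arms with relative lift $a>0$, it permits a logarithmic error if $a>1/4$, while for $a<1/4$ the best error exponent is exactly $1/2-2a$.
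\end{abstract}

\section{Introduction}
Many clinical trials and online experiments steer subjects toward the treatments that have done well so far, and inspect the data repeatedly before stopping. Their stopping boundaries are computed from Brownian motion (Lan and DeMets, 1983). This presupposes that the test statistic, indexed by accumulated information, is close to a Brownian path. The present paper determines how close it is.

For normal responses and location-invariant allocation rules, the Brownian description is exact (Robbins and Siegmund, 1974). Zhu and Hu (2010) obtained it as a weak limit for biased coin designs. Reinforced urns are harder, because the limiting allocation is random and inferior arms are sampled sublinearly (May and Flournoy, 2009; Yang et al., 2024). The closest work is that of Yang, Yan and Jiang (2026), hereafter YYJ, who introduced the UNB process. Under bounded third moments they proved a joint FCLT for the reward estimators and a Brownian limit in information time (their Theorems 4.1 and 4.3). These limits concern a bounded range of information fractions and carry no rate.

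For i.i.d. sums, the optimal almost sure rates are due to Koml\'os, Major and Tusn\'ady (1975, 1976). They extend to independent vectors (Zaitsev, 2002) and to stationary sequences (Berkes et al., 2014). When each arm has an i.i.d. reward stream, such results can be applied to one arm at a time, as in Imbens et al. (2026). That device does not cover reward laws that vary with calendar time, or a contrast whose weights depend on the data. Adaptive problems have mostly been treated by martingale embedding (Bibaut et al., 2022; Waudby-Smith et al., 2024). Zhang (2014) used it for the composition of a two-color reinforced urn and noted that it does not extend to more colors. Even for i.i.d. sums, this method stops at an error of order $n^{1/4}$ (Kiefer, 1969).

We study inference on a smooth function $h(\bm\mu)$ of the expected rewards. Table \ref{tab} places the results among earlier ones. The contributions are the following.

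(i) We couple the cumulative returns of all arms with a Gaussian martingale. The error for each arm is of optimal order in that arm's own sample size. For identically distributed rewards, our moment conditions are also necessary.

(ii) We obtain the same rates for the sequential test statistic, which is not a martingale. The FCLTs of YYJ follow, in the nondegenerate case, under moments of any order $p>2$. So does a test that can be monitored without a horizon.

(iii) We determine the cost of using the usual information as the clock for two correlated arms. There is a phase transition at the mean ratio $5/4$.

Results (i) and (ii) need no urn structure, only polynomial growth of the sample sizes and a Lipschitz allocation rule. Section \ref{sec2} describes these designs. Section \ref{sec3} treats the estimators, Section \ref{sec4} treats sequential tests, and Section \ref{sec5} discusses limitations. Technical results and proofs are in the appendices.

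\begin{table}[ht]
\centering\footnotesize
\caption{Gaussian approximations under adaptive allocation. Errors are on the scale of partial sums, for bounded rewards.}\label{tab}
\begin{tabular}{lcccc}
\toprule
 & Correlated arms & Varying laws & Sublinear arms & Error\\
\midrule
Zhu and Hu (2010) & no & no & no & weak limit\\
Zhang (2014) & no & no & yes & $n^{1/4+\epsilon}$ (equal means)\\
YYJ & yes & yes & yes & weak limit\\
This paper & yes & yes & yes & $\log n$ (optimal)\\
\bottomrule
\end{tabular}
\end{table}

\section{Urn Bandit Process and Regular Designs}\label{sec2}
For random sequences, the relations $O$, $o$, $\sim$ and $\asymp$ hold almost surely, with constants that may be random. We write $\Delta x_t=x_t-x_{t-1}$, and $|\cdot|$ is the Euclidean norm. A zero sample size in a denominator is read as one. The probability space is extended when needed.

\subsection{The Allocation Process}
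We use the reward model of YYJ. There are $d$ arms. The budgets $N_n$ are deterministic positive integers, equal to $N$ for large $n$. At stage $n$, the latent reward vectors $\bm\xi_n^{(q)}=(\xi_{n1,q},\dots,\xi_{nd,q})^\top$, $q\le N_n$, are i.i.d. and nonnegative. Their means satisfy $\mu_{k,n}\to\mu_k>0$, and their covariance matrices satisfy $(C_{ks,n})\to\mathbf C=(C_{ks})$. Put $\sigma_k^2=C_{kk}$ and $\mu^*=\max_k\mu_k$.

Let $\mathcal F_n$ be generated by the allocations and latent vectors of the first $n$ stages. Given $\mathcal F_{n-1}$, the allocation is $\X_n\sim\mathrm{Multinomial}(N_n,\Z_{n-1})$. The latent vectors of stage $n$ are independent of $\mathcal G_{n-1}=\sigma(\mathcal F_{n-1},\X_n)$. For fixed $R_{0k}>0$, the sample sizes, returns and estimators are
\[
S_{nk}=\sum_{t\le n}X_{tk},\qquad R_{nk}=R_{0k}+\sum_{t\le n}\sum_{q\le X_{tk}}\xi_{tk,q},\qquad \hat\mu_{k,n}=\frac{R_{nk}}{S_{nk}}.
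\]
A design is a sequence of measurable maps $\phi_n$ from $[0,\infty)^{2d}$ to the probability simplex, with $\Z_n=\phi_n(\mathbf S_n,\mathbf R_n)$. The UNB process is the design $\Z_n=\mathbf R_n/\|\mathbf R_n\|_1$.

The first assumption also defines the error symbol $\err$.

\begin{assumption}\label{as1}
One of the following holds.

(a) $\sup_{n,k}\E\xi_{nk,1}^p<\infty$ for some $p>2$. Then $\err(x)$ means $o(x^{1/p}\log^\nu x)$ for every $\nu>1/p$.

(b) All $\xi_{nk,1}$ are stochastically dominated by one variable in $L^p$, $p>2$. Then $\err(x)$ means $o(x^{1/p})$.

(c) $\sup_{n,k}\E e^{\lambda\xi_{nk,1}}<\infty$ for some $\lambda>0$. Then $\err(x)$ means $O(\log x)$.
\end{assumption}

\begin{assumption}\label{as2}
The principal submatrices of $\mathbf C$ of order at most $N$ are positive definite.
\end{assumption}

YYJ assume (a) with $p=3$. For $N=1$, Assumption \ref{as2} says only that all $\sigma_k>0$.

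\subsection{Regular Designs}
Given exponents $\gamma_k\in(0,1]$, put $\|(\mathbf s,\mathbf r)\|_{(n)}=\max_kn^{-\gamma_k/2}(|s_k|+|r_k|)$.

\begin{definition}
A design is \emph{regular} with exponents $\gamma_k$ if, for some constant $\delta>0$ and some random $\Lambda_k,L\in(0,\infty)$, the following hold almost surely for all $k$.

(D1) $NZ_{nk}=\gamma_k\Lambda_kn^{\gamma_k-1}\{1+O(n^{-\delta})\}$.

(D2) For large $n$ and all $\mathbf x$ with $u=\|\mathbf x-(\mathbf S_n,\mathbf R_n)\|_{(n)}\le1$, we have $|\phi_{nk}(\mathbf x)-Z_{nk}|\le Lu\,n^{\gamma_k/2-1}$.
\end{definition}

Condition (D2) says that moving the data by one standard deviation changes the probability of arm $k$ by a relative amount $O(S_{nk}^{-1/2})$.

\begin{theorem}\label{thm:reg}
Suppose that Assumption \ref{as1} holds and that $|\mu_{k,n}-\mu_k|=O(n^{-\epsilon})$ for all $k$ and some $\epsilon>0$. Then the UNB process is regular with $\gamma_k=\mu_k/\mu^*$.
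\end{theorem}

Other designs are regular by inspection. Suppose $\Z_n$ is a locally Lipschitz function of the allocation proportions and sample means, and converges at a polynomial rate to an interior point. Then the design is regular with all $\gamma_k=1$. This is the usual situation for biased coin designs whose target depends on the means (Hu and Zhang, 2004). With a unique optimal arm, $\varepsilon$-greedy with $\varepsilon_n=n^{-c}$, $0<c<1$, is also regular, since its rule is eventually locally constant.

\section{Strong Approximation Theory}\label{sec3}
\subsection{Joint Approximation of the Mean Estimators}
The estimation error splits as $S_{nk}(\hat\mu_{k,n}-\mu_k)=R_{0k}+M_{nk}+Q_{nk}$, where
\[
M_{nk}=\sum_{t\le n}\sum_{q\le X_{tk}}(\xi_{tk,q}-\mu_{k,t}),\qquad Q_{nk}=\sum_{t\le n}X_{tk}(\mu_{k,t}-\mu_k).
\]
Given $\mathcal G_{t-1}$, the covariance of $\Delta\mathbf M_t$ is $\bm\Gamma_t(\X_t)$, where $[\bm\Gamma_t(\mathbf x)]_{ks}=C_{ks,t}\min(x_k,x_s)$. Put $\mathbf V_n=\sum_{t\le n}\bm\Gamma_t(\X_t)$.

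\begin{theorem}[Joint strong approximation]\label{thm:joint}
Suppose that the design is regular and that Assumptions \ref{as1} and \ref{as2} hold. Then there are allocation vectors $\tilde\X_t$ and random vectors $\bm\zeta_t\sim\mathcal N(\mathbf 0,\mathbf I_d)$ such that:

(i) $\bm\zeta_t$ is independent of $(\tilde\X_1,\dots,\tilde\X_t,\bm\zeta_1,\dots,\bm\zeta_{t-1})$ for every $t$;

(ii) almost surely, $\tilde\X_t=\X_t$ for all large $t$;

(iii) the martingale $\mathbf G_n=\sum_{t\le n}\bm\Gamma_t(\tilde\X_t)^{1/2}\bm\zeta_t$ satisfies
\[
M_{nk}=G_{nk}+\err(S_{nk})\quad\text{a.s.},\qquad k=1,\dots,d.
\]
\end{theorem}

Thus the experiment is shadowed by a non-anticipating experiment with Gaussian rewards, which eventually makes exactly the same allocations. To center at $\bm\mu$, we use the drift condition of YYJ.

\begin{assumption}\label{as3}
$|\mu_{k,n}-\mu_k|=o(n^{-\gamma_k/2})$ for all $k$.
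\end{assumption}

Define $\bm\Sigma$ by $\Sigma_{kk}=\sigma_k^2$ and, for $k\ne s$,
\[
\Sigma_{ks}=C_{ks}\,f_{ks}(\Z_\infty)/\sqrt{\Lambda_k\Lambda_s}.
\]
Here $\Z_\infty=\lim\Z_n$, and $f_{ks}(\mathbf z)=\E\min(X_k,X_s)$ for $\X\sim\mathrm{Multinomial}(N,\mathbf z)$. This entry vanishes unless $\gamma_k=\gamma_s=1$. For the UNB process, $\bm\Sigma$ is the matrix of YYJ, and the conclusion below is that of their Theorem 4.1.

\begin{corollary}\label{cor:fclt}
For a regular design under Assumptions \ref{as1}--\ref{as3}, the process
\[
\big(S_{nk}^{-1/2}S_{\lfloor nt\rfloor,k}(\hat\mu_{k,\lfloor nt\rfloor}-\mu_k)\big)_{k\le d},\qquad t\in[0,1],
\]
converges stably in $\mathcal D([0,1],\mathbb R^d)$. Given $\mathcal F_\infty$, the limit is centered Gaussian with independent increments and covariance $\mathbf D(t)\bm\Sigma\mathbf D(t)$, where $\mathbf D(t)=\mathrm{diag}(t^{\gamma_k/2})$.
\end{corollary}

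\subsection{Optimality of the Rates}
Each coordinate $G_{nk}$ equals $\W(V_{n,kk})+O(\sqrt{\log n})$ for some standard Brownian motion $\W$; see \eqref{eq:mod} and \eqref{eq:dds}. The next result therefore shows that all three rates are sharp.

\begin{theorem}\label{thm:opt}
Under the conditions of Theorem \ref{thm:joint}, fix $k$. Let $\W$ be any standard Brownian motion, and put $\Xi_n=M_{nk}-\W(V_{n,kk})$.

(i) Almost surely, $\limsup_n|\Xi_n|/\log S_{nk}\ge\sigma_k^2/(4\mu_k)$.

(ii) Let the rewards of arm $k$ be identically distributed. If $\Xi_n=O(S_{nk}^{1/r})$ for some $r>2$, they have a finite $r$th moment. If $\Xi_n=O(\log S_{nk})$, they have a finite exponential moment.

(iii) For each $p>2$, there is a UNB process satisfying Assumptions \ref{as1}(a), \ref{as2} and \ref{as3} for which every $\W$ gives $\limsup_n|\Xi_n|/(S_{nk}\log S_{nk})^{1/p}=\infty$ almost surely.
\end{theorem}

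\section{Sequential Tests under Regular Designs}\label{sec4}
\subsection{Brownian Approximation of the Test Statistic}
Let $\mathcal T_h$ be the set of arms on which $h$ depends. Put $\gamma=\min_{k\in\mathcal T_h}\gamma_k$ and $\beta_k=\partial_kh(\bm\mu)$.

\begin{assumption}\label{as4}
The gradient of $h$ is Lipschitz near $\bm\mu$, and $\beta_k\ne0$ for some $k$ with $\gamma_k=\gamma$.
\end{assumption}

Define the usual information, the score statistic and its weights by
\[
I_n=\Big(\sum_k\frac{\beta_k^2\sigma_k^2}{S_{nk}}\Big)^{-1},\qquad U_n=I_n\{h(\hat{\bm\mu}_n)-h(\bm\mu)\},\qquad w_{nk}=\frac{I_n\beta_k}{S_{nk}}.
\]
The accumulated variance of the score, and the bias caused by drifting means, are
\[
J_n=\sum_{t\le n}\w_t^\top\bm\Gamma_t(\X_t)\w_t,\qquad b_n=\w_n^\top\mathbf Q_n.
\]

\begin{theorem}[Strong approximation in information time]\label{thm:score}
Suppose that the design is regular and that Assumptions \ref{as1}--\ref{as4} hold. Then $I_n/n^\gamma$ and $J_n/n^\gamma$ have positive finite limits, $b_n=o(I_n^{1/2})$, and there is a standard Brownian motion $\W$ with
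\begin{equation}\label{eq:main}
U_n=\W(J_n)+b_n+\err(I_n)\quad\text{a.s.}
\end{equation}
Moreover:

(i) If $|\mu_{k,n}-\mu_k|=O(n^{-\gamma_k/2-\epsilon})$ for all $k$ and some $\epsilon>0$, then $\W$ can be chosen so that \eqref{eq:main} holds without $b_n$.

(ii) If the variances do not depend on $n$, and either $N=1$ or the arms are uncorrelated, then $J_n$ can be replaced by $I_n$.
\end{theorem}

In (i) the bias may be a positive power of $I_n$, yet it leaves no trace in the error. For $h(\bm\mu)=\mu_k$ we have $U_n-b_n=(M_{nk}+R_{0k})/\sigma_k^2$ and $J_n=V_{n,kk}/\sigma_k^4$. Theorem \ref{thm:opt} then shows that the rates in \eqref{eq:main} cannot be improved.

\subsection{Information as a Clock: A Phase Transition}
Consider two correlated arms with different means. Then $\Sigma_{12}=0$ and $J_n\sim I_n$, so a weak limit cannot distinguish the two clocks. A strong approximation can.

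\begin{theorem}\label{thm:phase}
Consider the UNB process with $d=2$, $N\ge2$ and $h(\bm\mu)=\mu_1-\mu_2$. Suppose that Assumptions \ref{as1}(c) and \ref{as2} hold, that the means and covariances do not depend on $n$, and that $C_{12}\ne0$. Let $a=(\mu_1-\mu_2)/\mu_2>0$.

(i) If $a>1/4$, there is a standard Brownian motion with $U_n=\W(I_n)+O(\log I_n)$.

(ii) If $a\le1/4$, then for each $\epsilon>0$ there is one with $U_n=\W(I_n)+O(I_n^{1/2-2a+\epsilon})$.

(iii) If $0<r<1/2-2a$, then every standard Brownian motion satisfies
\[
\limsup_{n\to\infty}I_n^{-r}|U_n-\W(I_n)|=\infty\quad\text{a.s.}
\]
\end{theorem}

By Theorem \ref{thm:score}, the clock $J_n$ gives a logarithmic error for every $a$.

\subsection{Boundary Crossing without a Horizon}
Let $\widehat{\bm\Sigma}_n$ be any strongly consistent estimator of $\bm\Sigma$. By Lemma \ref{lem:size}(ii) and the martingale strong law (Hall and Heyde, 1980, Theorem 2.18), one choice is
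\[
\widehat\Sigma_{n,ks}=(S_{nk}S_{ns})^{-1/2}\sum_{t\le n}\sum_{q\le X_{tk}\wedge X_{ts}}(\xi_{tk,q}-\hat\mu_{k,n})(\xi_{ts,q}-\hat\mu_{s,n}).
\]
Following YYJ, put
\[
\hat\sigma_{h,n}^2=\sum_{k,s}\frac{\partial_kh(\hat{\bm\mu}_n)\,\partial_sh(\hat{\bm\mu}_n)}{\sqrt{S_{nk}S_{ns}}}\widehat\Sigma_{n,ks},\qquad \hat I_n=\hat\sigma_{h,n}^{-2},\qquad \Psi_n=\frac{h(\hat{\bm\mu}_n)}{\hat\sigma_{h,n}}.
\]
At the finitely many stages where these are undefined, set $\Psi_n=0$ and $\hat I_n=1$.

\begin{corollary}\label{cor:test}
Under the conditions of Theorem \ref{thm:score}, let $h(\bm\mu)=0$. Then $\sqrt t\,\Psi_{\lfloor nt^{1/\gamma}\rfloor}$ converges in distribution in $\mathcal D([0,1])$ to standard Brownian motion. Moreover, for $c>0$,
\[
\lim_{m\to\infty}\PP\Big(\Psi_n^2>c^2+\log^+(\hat I_n/\hat I_m)\text{ for some }n\ge m\Big)=2\{1-\Phi(c)+c\,\Phi'(c)\},
\]
where $\Phi$ is the standard normal distribution function.
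\end{corollary}

The first conclusion is that of Theorem 4.3 of YYJ. The second permits a look after every stage from $m$ on, with no terminal time. If $h(\bm\mu)\ne0$, then $\Psi_n^2\asymp\hat I_n$, so the boundary is crossed almost surely.

\section{Discussion}\label{sec5}
Adaptive allocation by a regular design costs nothing in the order of the Gaussian approximation error, provided the clock is the accumulated variance of the score. The proof shows that the design eventually coincides with a batched one. Each batch is coupled separately, and the errors left over are absorbed by small shifts of the Gaussian variables.

Some limitations remain. Assumption \ref{as2} and the Lipschitz gradient in Assumption \ref{as4} are not imposed by YYJ. The clocks in Theorems \ref{thm:score} and \ref{thm:phase} use the true covariances, and for the estimated information we prove only Corollary \ref{cor:test}. The almost sure rates do not by themselves give a rate for the Type I error. At $a=1/4$ we have determined the error exponent, but not whether the error is logarithmic.

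\appendix
\section{Technical Results}
We use L\'evy's extension of the Borel--Cantelli lemma: a sum of bounded nonnegative adapted variables is finite where its compensator is finite, and is asymptotic to its compensator elsewhere. We also use the standard bound, uniform in $u,v\ge0$,
\begin{equation}\label{eq:mod}
|\W(u)-\W(v)|=O\Big(\sqrt{(1+|u-v|)\log(2+u+v)}\Big).
\end{equation}
Throughout, $c$ is a deterministic constant that may change from line to line.

\begin{lemma}\label{lem:size}
For a regular design under Assumption \ref{as1}:

(i) $S_{nk}\sim\Lambda_kn^{\gamma_k}$. Uniformly in $m\le n\le2m$, with $x=n^{\gamma_k}-m^{\gamma_k}$,
\[
S_{nk}-S_{mk}=\Lambda_kx\{1+O(m^{-\delta})\}+O(\sqrt{x\log m}+\log m).
\]

(ii) $V_{n,ks}/\sqrt{S_{nk}S_{ns}}\to\Sigma_{ks}$.

(iii) The largest reward observed on arm $k$ up to stage $n$ is $\err(S_{nk})$.
\end{lemma}

\begin{proof}
(i) The first claim follows from (D1) and L\'evy's lemma. Let $\pi=\sum_{m<t\le n}N_tZ_{t-1,k}$, which equals $\Lambda_kx\{1+O(m^{-\delta})\}$. The martingale $S_{nk}-S_{mk}-\pi$ has bounded increments and predictable variation at most $\pi$. For large $c$, the inequality of Freedman (1975) gives
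\[
\PP\big(|S_{nk}-S_{mk}-\pi|>c(\sqrt{v\log m}+\log m),\ \pi\le v\big)\le m^{-4}.
\]
Sum over $n\le2m$, integers $v\le Nm$, and $m$.

(ii) The diagonal case is immediate. For $k\ne s$ and large $t$, the conditional mean of $X_{tk}\wedge X_{ts}$ is $f_{ks}(\Z_{t-1})\le N^2Z_{t-1,k}Z_{t-1,s}$. If $\gamma_k=\gamma_s=1$, it tends to $f_{ks}(\Z_\infty)$. Otherwise its sum up to $n$ is $O(n^{\gamma_k+\gamma_s-1}+\log n)=o(n^{(\gamma_k+\gamma_s)/2})$. Apply L\'evy's lemma.

(iii) Let $r(x)$ be $x^{1/p}\log^\nu x$, $x^{1/p}$ or $\log x$ in the three cases. Then $\sum_{s\ge2}\sup_t\PP(\xi_{tk,1}>\epsilon r(s))$ is finite, for every $\epsilon>0$ in (a) and (b), and for some $\epsilon$ in (c). The stages at which arm $k$ is drawn have distinct values of $S_{tk}$, and $S_{tk}$ is $\mathcal G_{t-1}$-measurable. By L\'evy's lemma, only finitely many observed rewards exceed $\epsilon r(S_{tk})$.
\end{proof}

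Take $p=4$ under Assumption \ref{as1}(c). Fix an integer $\kappa$ with
\begin{equation}\label{eq:kappa}
\kappa\gamma_k(1/2-1/p)\ge3\quad\text{for all }k.
\end{equation}
Put $n_j=j^\kappa$ and $\mathcal B_j=\{n_j+1,\dots,n_{j+1}\}$, so that $|\mathcal B_j|\asymp n_j/j$. Let $Y_t$ consist of $\X_t$ and the latent vectors of stage $t$.

The next lemma removes the feedback inside each block. Its second step is an entropy version of the absolute continuity criterion of Kabanov et al. (1977).

\begin{lemma}[Batching]\label{lem:batch}
For a regular design under Assumption \ref{as1}, there is a process $\tilde Y_t=(\tilde\X_t,(\tilde{\bm\xi}_t^{(q)})_q)$ with two properties. Almost surely, $\tilde Y_t=Y_t$ for all large $t$. For each $j$, the latent vectors of $\tilde Y$ in $\mathcal B_j$ have the same joint law as those of $Y$, and are independent of $\sigma(\tilde Y_t,\,t\le n_j;\ \tilde\X_t,\,t\in\mathcal B_j)$.
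\end{lemma}

\begin{proof}
\emph{Step 1: prediction.} The state $\mathbf x_t=(\mathbf S_t,\mathbf R_t)$ satisfies
\[
\mathbf x_t=\mathbf x_{t-1}+\mathbf H_t\phi_{t-1}(\mathbf x_{t-1})+\bm\eta_t,\qquad \mathbf H_t\mathbf z=N_t\big(\mathbf z,(\mu_{k,t}z_k)_k\big),
\]
where the $\bm\eta_t$ are martingale differences. On $\mathcal B_j$, let $\bar{\mathbf x}_t$ solve this recursion without $\bm\eta_t$, starting from $\bar{\mathbf x}_{n_j}=\mathbf x_{n_j}$. Put $\bm\pi_t=\phi_{t-1}(\bar{\mathbf x}_{t-1})$ for $t\in\mathcal B_j$. This is a function of the first $n_j$ stages.

Let $\Theta_j=\max_{t\in\mathcal B_j}\|\sum_{n_j<s\le t}\bm\eta_s\|_{(n_j)}$. The two coordinates of $\bm\eta_t$ that belong to arm $k$ have conditional moments of orders $2$ and $p$ at most $cZ_{t-1,k}$. For fixed $K$, multiply them by the indicator of $\{Z_{t-1,k}\le Kt^{\gamma_k-1}\}$. Since $n_j^{\gamma_k}/j\ge1$, the Burkholder--Rosenthal inequality bounds the $p$th moment of the modified $\Theta_j$ by $c_Kj^{-p/2}$. By (D1), almost every path is unmodified for some integer $K$. Hence
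\[
\Theta_j\to0,\qquad \sum_j\Theta_j^2/j<\infty\quad\text{a.s.}
\]

Put $u_t=\|\mathbf x_t-\bar{\mathbf x}_t\|_{(n_j)}$. If $u_s\le2\Theta_j\le1$ for $n_j\le s<t$, then (D2) gives $u_t\le\Theta_j+O(1/j)\Theta_j$. By induction, $u_t\le2\Theta_j$ throughout $\mathcal B_j$ for large $j$. Thus $|Z_{t-1,k}-\pi_{tk}|=O(\Theta_jn_j^{\gamma_k/2-1})$, and in particular $\pi_{tk}\asymp n_j^{\gamma_k-1}$. It follows that
\[
\chi_t:=N_t\sum_k\frac{(Z_{t-1,k}-\pi_{tk})^2}{\pi_{tk}}=O(\Theta_j^2/n_j),\qquad t\in\mathcal B_j.
\]
Therefore $\sum_{t>m}\chi_t\to0$ almost surely.

\emph{Step 2: total variation.} Let $\PP$ be the law of $Y$. For a block endpoint $m$, let $\mathbb Q_m$ be the law obtained by using $\bm\pi_t$ in place of $\Z_{t-1}$ at all stages $t>m$. Let $\PP_{m,\epsilon}$ be the law that makes this switch only from the first $t$ with $\sum_{m<s\le t}\chi_s>\epsilon$.

The variable $\chi_t$ is predictable. It bounds the relative entropy of $\mathrm{Multinomial}(N_t,\Z_{t-1})$ with respect to $\mathrm{Multinomial}(N_t,\bm\pi_t)$. By the chain rule, the relative entropy of $\PP_{m,\epsilon}$ with respect to $\mathbb Q_m$ is at most $\epsilon$. Pinsker's inequality gives
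\[
d_{\rm TV}(\PP,\mathbb Q_m)\le\PP\Big(\sum_{t>m}\chi_t>\epsilon\Big)+\sqrt{\epsilon/2}.
\]
We can therefore choose block endpoints $m_1<m_2<\cdots$ with $d_{\rm TV}(\PP,\mathbb Q_{m_i})\le2^{-i}$.

\emph{Step 3: coupling.} Up to $m_1$, give $\tilde Y$ deterministic allocations and fresh latent vectors. Suppose both processes are built up to $m_i$. On $(m_i,m_{i+1}]$, draw $(Y,\tilde Y)$ from a maximal coupling of the conditional laws under $\PP$ and $\mathbb Q_{m_i}$, both given $(Y_t)_{t\le m_i}$.

These two measures agree up to $m_i$, so the new segments differ with probability at most $2^{-i}$. Borel--Cantelli gives the first property. The second holds because, under $\mathbb Q_{m_i}$, the allocation probabilities of every later block are fixed at its start.
\end{proof}

Inside a block we use the following form of Zaitsev's theorem.

\begin{lemma}\label{lem:z}
Let $\varepsilon_1,\dots,\varepsilon_m$ be independent centered vectors in $\mathbb R^d$ whose covariances have eigenvalues in $[1/K,K]$. Suppose that $\E|\varepsilon_i|^3e^{|\varepsilon_i|/\tau}\le K\tau$ for some $\tau\ge1$ and all $i$. Then they can be coupled with independent centered Gaussian vectors $g_i$ of the same covariances so that, with $c=c(d,K)$,
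\[
\PP\Big(\max_{l\le m}\Big|\sum_{i\le l}(\varepsilon_i-g_i)\Big|>c\tau\{x+\log(em)\}\Big)\le e^{-x},\qquad x>0.
\]
\end{lemma}

\begin{proof}
A law with covariance $\mathbf B$ belongs to the class $\mathcal A_d(\tau')$ if its log-Laplace transform $\varphi$ is analytic on $\{z\in\mathbb C^d:|z|\tau'<1\}$ and satisfies there $|d_ud_v^2\varphi|\le\tau'|u|\,v^\top\mathbf Bv$ for all $u,v\in\mathbb R^d$. Theorem 3 of Zaitsev (2002) applies to summands in $\mathcal A_d(\tau')$, $\tau'\ge1$, with covariances as above. It gives a coupling whose maximal error $\Delta$ satisfies $\E e^{\Delta/(c\tau')}\le(em)^c$. By Markov's inequality, it suffices to check membership with $\tau'=c\tau$.

Let $f(z)=\E e^{\langle z,\varepsilon_i\rangle}$. For $|z|<1/\tau$, the third derivatives of $f$ are bounded by $K\tau$. The second derivatives are bounded by $\E|\varepsilon_i|^2e^{|\varepsilon_i|/\tau}\le(ed+1)K$. Also $f(0)=1$ and $f'(0)=0$. So for $|z|<1/(c\tau)$ we have $|f-1|\le1/2$ and $|f'|\le1$. There the third derivatives of $\log f$ are at most a constant times $\tau$. Finally, $v^\top\mathbf Bv\ge|v|^2/K$.
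\end{proof}

The last lemma absorbs slowly varying terms into a Brownian motion. Let $y_t$ be adapted to a filtration $(\mathcal H_t)$, and conditionally $\mathcal N(0,\Delta T_t)$ given $\mathcal H_{t-1}$. Here $T_0=0$, $T$ is predictable with bounded increments, and $T_n\to\infty$. Interpolate by independent Brownian bridges and apply the Dambis--Dubins--Schwarz theorem. This gives a Brownian motion $\W^0$ in a filtration $(\mathcal H'_u)$ with
\begin{equation}\label{eq:dds}
\sum_{t\le n}y_t=\W^0(T_n).
\end{equation}
Each $T_n$ is a stopping time, and $\mathcal H_n\subset\mathcal H'_{T_n}$. Call a process $\theta$ \emph{admissible} if it is $(\mathcal H'_u)$-progressive and $\int_0^\infty\theta^2<\infty$ almost surely.

\begin{lemma}[Absorption]\label{lem:abs}
(i) Let $\rho\ge2$, and let $t_i$ be deterministic stages with $T_{t_{i+1}}-T_{t_i}\asymp i^{\rho-1}$. Let $D_n$ be adapted, with oscillation $O(i^{\rho/2-1-\epsilon})$ on $[t_i,t_{i+1}]$ for some $\epsilon>0$. Then $D_n=\int_0^{T_n}\theta+O(T_n^{1/2-1/\rho})$ for an admissible $\theta$.

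(ii) If $\theta$ is admissible, there is a standard Brownian motion $\W$ such that $\W^0(u)+\int_0^u\theta-\W(u)$ is almost surely constant for large $u$.
\end{lemma}

\begin{proof}
(i) Put $\ell_i=i^{\rho-1}/\log i$ and
\[
\theta(u)=\sum_{i\ge2}\frac{D_{t_i}-D_{t_{i-1}}}{\ell_i}\,\mathbb I\{T_{t_i}<u\le T_{t_i}+\ell_i\}.
\]
This process is progressive. Eventually $T_{t_i}+\ell_i\le T_{t_{i+1}}$, so the intervals are eventually disjoint. Since $\sum_ii^{\rho-2-2\epsilon}/\ell_i<\infty$, $\theta$ is admissible. For large $i$ and $n\in[t_i,t_{i+1}]$, the number $D_{t_1}+\int_0^{T_n}\theta$ lies between $D_{t_{i-1}}$ and $D_{t_i}$. The claim follows because $T_n\asymp i^\rho$.

(ii) Stop $\theta$ when $\int\theta^2$ reaches $K$, apply Girsanov's theorem, and let $K\to\infty$. This shows that the law of $\W^0+\int\theta$ is absolutely continuous with respect to Wiener measure on $C[0,\infty)$.

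Regard a path as the sequence of its increment paths over unit intervals. Under Wiener measure this sequence is i.i.d., so its tail $\sigma$-field is trivial. The two laws therefore agree on the tail $\sigma$-field. By Goldstein (1979), two sequences in a Polish space whose laws agree on the tail $\sigma$-field can be coupled to coincide from some index on.
\end{proof}

\section{Proofs of the Main Results}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
We add a rate to the logarithmic martingale argument used for reinforced urns (May and Flournoy, 2009; Zhang, 2014).

The strong law for all latent rewards gives $\|\mathbf R_n\|_1=O(n)$. Hence $\Pi_{nk}=\sum_{t\le n}N_tZ_{t-1,k}\to\infty$, and $S_{nk}\sim\Pi_{nk}$. The martingale strong law gives $M_{nk}=o(S_{nk}^{2/3})$. Thus $R_{nk}\sim\mu_k\Pi_{nk}$ and $\|\mathbf R_n\|_1\asymp n$.

Put $v_t=\Delta R_{tk}/R_{t-1,k}\ge0$ and $\tau_n=\sum_{t\le n}N_t/\|\mathbf R_{t-1}\|_1$. Then
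\[
\E(v_t\mid\mathcal F_{t-1})=\mu_{k,t}\Delta\tau_t,\qquad \E(v_t^2\mid\mathcal F_{t-1})\le\frac{cZ_{t-1,k}}{R_{t-1,k}^2}=O\Big(\frac{\Delta\Pi_{tk}}{\Pi_{tk}^2}\Big).
\]
The last bound is summable. Since $0\le v-\log(1+v)\le v^2$ for $v\ge0$, the three series with terms
\[
v_t-\mu_{k,t}\Delta\tau_t,\qquad v_t-\log(1+v_t),\qquad(\mu_{k,t}-\mu_k)\Delta\tau_t
\]
all converge. So $\log R_{nk}-\mu_k\tau_n$ has a finite limit. This gives $e^{\mu^*\tau_n}\asymp n$ and $R_{nk}\asymp n^{\gamma_k}$.

Now $\E(v_t^2\mid\mathcal F_{t-1})=O(t^{-1-\gamma_k})$. For small $\delta>0$, the three series therefore still converge after their terms are multiplied by $t^\delta$. Abel summation gives $R_{nk}=r_ke^{\mu_k\tau_n}\{1+O(n^{-\delta})\}$ with random $r_k\in(0,\infty)$.

Suboptimal arms receive $O(n^{1-\delta})$ draws, and $M_{nk}+Q_{nk}=O(n^{1-\delta})$. Hence $\|\mathbf R_n\|_1=N\mu^*n\{1+O(n^{-\delta})\}$. Comparing the two expansions shows that $e^{\mu^*\tau_n}/n$ converges to a positive limit at a polynomial rate. This proves (D1).

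For $\mathbf x=(\mathbf s,\mathbf r)$ and $u$ as in (D2),
\[
|\phi_{nk}(\mathbf x)-Z_{nk}|\le\frac{un^{\gamma_k/2}+Z_{nk}\,du\,n^{1/2}}{\|\mathbf r\|_1}=O(un^{\gamma_k/2-1}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
Applying a theorem for independent summands conditionally is a device used by Berkes et al. (2014). Reaching polynomial moments by truncation goes back to Sakhanenko; see G\"otze and Zaitsev (2009).

Take $\tilde Y$ from Lemma \ref{lem:batch}. Let $A_{tq}=\{k:\tilde X_{tk}\ge q\}$. Let $\varepsilon_{tq}$ have coordinates $\tilde\xi_{tk,q}-\mu_{k,t}$ on $A_{tq}$ and zero elsewhere. Put $s_{jk}=\sum_{t\in\mathcal B_j}\tilde X_{tk}$. By Lemma \ref{lem:size}(i), $s_{jk}\asymp n_j^{\gamma_k}/j$.

We build Gaussian vectors block by block, from $\tilde Y$ and fresh randomness. Let $\mathcal K_j$ be generated by $(\tilde Y_t)_{t\le n_j}$, the variables built for earlier blocks, and $(\tilde\X_t)_{t\in\mathcal B_j}$. Given $\mathcal K_j$, the $\varepsilon_{tq}$ in block $j$ are independent and centered. Their laws depend only on the block's allocations, which take finitely many values. All probabilities for block $j$ are conditional on $\mathcal K_j$.

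The estimates below hold for $j\ge j_0$, with $j_0$ deterministic. In earlier blocks, take fresh independent Gaussians $g_{tq}$ with the covariances of $\varepsilon_{tq}$, and set $\mathbf e_j=\mathbf 0$.

\emph{Step 1: coupling in one block.} For each nonempty set $A$, list in time order the $m$ vectors with $A_{tq}=A$. If $m\ge1$, then $|A|\le N$, and $m\le s_{jk}\le Nn_{j+1}$ for $k\in A$. By Assumption \ref{as2}, their covariances on $\mathbb R^A$ have eigenvalues bounded away from zero and infinity. We couple each list separately with independent Gaussians $g'_{tq}$ of the same covariances.

Under Assumption \ref{as1}(c), apply Lemma \ref{lem:z} with a constant $\tau$. The error is at most $c\log j$ outside an event of probability $j^{-2}$.

Under (a) or (b), put $\tau=(j^{2/3}m)^{1/p}$. Let $\varepsilon'$ be $\varepsilon\,\mathbb I\{|\varepsilon|\le\tau\}$ minus its mean. The bound on $p$th moments gives three facts.
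\begin{itemize}
\item The expected number of vectors with $|\varepsilon|>\tau$ is at most $cj^{-2/3}$. So there are two or more with probability at most $cj^{-4/3}$.
\item The subtracted means have total norm at most $cm\tau^{1-p}\le c\tau$.
\item The matrix $\mathrm{Cov}(\varepsilon)-\mathrm{Cov}(\varepsilon')$ is positive semidefinite, with trace at most $c\tau^{2-p}$.
\end{itemize}
Since $\tau\ge j^{2/(3p)}$ and $|\varepsilon'|\le2\tau$, Lemma \ref{lem:z} applies to the $\varepsilon'$ with a fixed $K$. Its error is at most $c\tau\log j$ outside an event of probability $j^{-2}$.

Add independent Gaussians to restore the original covariances. Their total variance is at most $cm\tau^{2-p}=c\tau^2j^{-2/3}$. By Doob's $L^4$ inequality, their partial sums stay below $\tau$ outside an event of probability $cj^{-4/3}$.

All the exceptional probabilities are summable. So eventually the error of each list in coordinate $k$, up to stage $n\in\mathcal B_j$, is bounded by the size of one centered reward of arm $k$ observed by then, plus
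\[
c(j^{2/3}s_{jk})^{1/p}\log j=O(n_j^{\gamma_k/p}j^{-1/(3p)}\log j)=o(S_{nk}^{1/p}).
\]
There are fewer than $2^d$ lists. By Lemma \ref{lem:size}(iii), in all three cases and uniformly in $n\in\mathcal B_j$,
\begin{equation}\label{eq:block}
\sum_{n_j<t\le n}\sum_q(\varepsilon_{tq}-g'_{tq})_k=\err(S_{nk}).
\end{equation}

\emph{Step 2: cancelling the previous error.} Let $e_{jk}$ be the left side of \eqref{eq:block} at $n=n_{j+1}$. In block $j$, obtain $g''_{tq}$ by adding $e_{j-1,k}/s_{jk}$ to each coordinate $k\in A_{tq}$ of $g'_{tq}$. This shift is $\mathcal K_j$-measurable. The total variation distance between the conditional Gaussian laws of $(g''_{tq})$ and $(g'_{tq})$ is at most
\[
c\Big(\sum_{k:s_{jk}>0}\frac{e_{j-1,k}^2}{s_{jk}}\Big)^{1/2}=O\Big(\max_kj^{1/2-\kappa\gamma_k(1/2-1/p)}\log j\Big)=O(j^{-2}),
\]
by \eqref{eq:block} and \eqref{eq:kappa}. Use a maximal coupling to construct $(g_{tq})$ with the conditional law of $(g'_{tq})$, equal to $(g''_{tq})$ except with this probability. By L\'evy's lemma, $g=g''$ in all but finitely many blocks.

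For large $j$, the shifts in block $j$ sum to $\mathbf e_{j-1}$, so the errors of complete blocks telescope. For $n\in\mathcal B_j$, the sum $\sum_{t\le n}\sum_q(\varepsilon_{tq}-g_{tq})_k$ is then a fixed random constant, plus a fraction of $e_{j-1,k}$, plus \eqref{eq:block}. Hence it is $\err(S_{nk})$.

\emph{Step 3: conclusion.} Given $\mathcal K_j$, the vectors $\sum_qg_{tq}$, $t\in\mathcal B_j$, are independent with laws $\mathcal N(\mathbf 0,\bm\Gamma_t(\tilde\X_t))$. Write them as $\bm\Gamma_t(\tilde\X_t)^{1/2}\bm\zeta_t$, using fresh normal variables on the null spaces. The $\bm\zeta_t$ of block $j$ are i.i.d. standard normal and independent of $\mathcal K_j$, which gives (i). Since $\tilde Y_t=Y_t$ eventually, (ii) and (iii) follow.
\end{proof}

From now on, $\mathcal H_n=\sigma(\tilde\X_1,\dots,\tilde\X_{n+1},\bm\zeta_1,\dots,\bm\zeta_n)$.

\begin{proof}[Proof of Corollary \ref{cor:fclt}]
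Assumption \ref{as3} gives
\begin{equation}\label{eq:Q}
Q_{nk}=o\Big(\sum_{t\le n}X_{tk}S_{tk}^{-1/2}\Big)=o(S_{nk}^{1/2}).
\end{equation}
So the process differs from $(S_{nk}^{-1/2}G_{\lfloor nt\rfloor,k})_k$ by $o(1)$, uniformly in $t$. By Lemma \ref{lem:size}, the predictable covariations of the martingales $n^{-\gamma_k/2}G_{\lfloor nt\rfloor,k}$ converge almost surely to $\sqrt{\Lambda_k\Lambda_s}\,t^{(\gamma_k+\gamma_s)/2}\Sigma_{ks}$. Their increments are conditionally Gaussian with uniformly vanishing variances, so Lindeberg's condition holds. The stable martingale FCLT for nested filtrations (Jacod and Shiryaev, 2003, Section VIII.5) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
These are the classical obstructions from short intervals (Erd\H os and R\'enyi, 1970) and from large jumps.

(i) Put $\epsilon=\sigma_k^4/(2\mu_k^2)$, $u_1=2$ and $u_{l+1}=u_l+\epsilon\log u_l$. Then $u_l=l^{1+o(1)}$. Fix $0<x<\sqrt{2\epsilon}=\sigma_k^2/\mu_k$. The independent events $\{\W(u_l)-\W(u_{l+1})\ge x\log u_l\}$ have probabilities $l^{-x^2/(2\epsilon)+o(1)}$, so infinitely many occur.

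Choose stages $m$ and $n$ with $V_{m,kk}=u_l+O(1)$ and $V_{n,kk}=u_{l+1}+O(1)$. Then $S_{nk}-S_{mk}\sim\epsilon\sigma_k^{-2}\log u_l$. Rewards are nonnegative, so $M_{nk}-M_{mk}\ge-(\mu_k+o(1))(S_{nk}-S_{mk})$. By \eqref{eq:mod}, infinitely often
\[
\Xi_n-\Xi_m\ge\{x-\sigma_k^2/(2\mu_k)+o(1)\}\log u_l.
\]
One of $|\Xi_m|$ and $|\Xi_n|$ is at least half of this. Let $x\uparrow\sigma_k^2/\mu_k$.

(ii) By \eqref{eq:mod}, a reward observed on arm $k$ at stage $n$ is at most
\begin{equation}\label{eq:jump}
|\Xi_n|+|\Xi_{n-1}|+O(\sqrt{\log n}).
\end{equation}
Let $\xi_i$ be the first reward of arm $k$ at the $i$th stage in which it is drawn. These variables are i.i.d., and $S_{nk}\asymp i$ at that stage. So $\xi_i=O(i^{1/r})$ or $\xi_i=O(\log i)$, respectively. The zero--one law and the second Borel--Cantelli lemma give the stated moments.

(iii) Give all arms independent standard exponential rewards. For large $n$, add $x_n^{1/p}$ to each reward of arm $k$ independently with probability $1/x_n$, where $x_n=n\log n\log\log n$. The assumptions hold, with all exponents equal to one. Since $\sum1/x_n=\infty$ and $Z_{nk}$ has a positive limit, the extra reward is observed infinitely often. Apply \eqref{eq:jump}.
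\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:score}]
Only arms in $\mathcal T_h$ matter.

\emph{Step 1: the clocks.} By Lemma \ref{lem:size}, $I_n/n^\gamma$ has a positive finite limit, and $w_{nk}=O(n^{\gamma-\gamma_k})$. With \eqref{eq:Q}, this gives $b_n=o(I_n^{1/2})$. The weights are also bounded by a deterministic constant.

Put $J_n^0=\sum_{t\le n}\sum_kw_{tk}^2\sigma_k^2X_{tk}$. Regarded as a function of $\mathbf S_n$, the information $I_n$ has partial derivatives $w_{nk}^2\sigma_k^2$. These change by a factor $1+O(t^{-\gamma})$ during stage $t$. So $\Delta J_t^0=\Delta I_t\{1+O(1/I_t)\}$, and
\begin{equation}\label{eq:J0}
J_n^0=I_n+O(\log n).
\end{equation}
The quantity $\Delta J_t$ is a sum over $q$ of quadratic forms in $(w_{tk})_{k:X_{tk}\ge q}$. Assumption \ref{as2} therefore gives $\Delta J_t\asymp\Delta J_t^0$.

If $\gamma_k=\gamma$, then $w_{nk}$ converges. If $\gamma_k>\gamma$, then $\sum_{t\le n}w_{tk}^2X_{tk}$ and $w_{nk}^2S_{nk}$ are both $o(n^\gamma)$. By Cauchy--Schwarz and Lemma \ref{lem:size}(ii), $J_n/n^\gamma$ has a positive finite limit, and
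\begin{equation}\label{eq:JV}
J_n\sim\w_n^\top\mathbf V_n\w_n.
\end{equation}
Under the conditions of (ii), $\Delta J_t=\Delta J_t^0$ for large $t$. So (ii) will follow from \eqref{eq:main}, \eqref{eq:J0} and \eqref{eq:mod}.

\emph{Step 2: linearization.} By \eqref{eq:mod} and \eqref{eq:dds}, $G_{nk}=O(\sqrt{S_{nk}\log n})$. Hence $\hat\mu_{k,n}-\mu_k=O(\sqrt{\log n/S_{nk}})$. Taylor's formula and Theorem \ref{thm:joint} give
\[
U_n=\w_n^\top\mathbf G_n+b_n+\err(I_n).
\]
Now compute the weights, clocks and bias from $\tilde\X$ instead of $\X$. The sample sizes change by $O(1)$, so each weight changes by a factor $1+O(n^{-\gamma})$. Thus $I_n$, $b_n$ and $\w_n^\top\mathbf G_n$ change by $O(1)$, and $J_n$ changes by $O(\log n)$. By \eqref{eq:mod}, these changes cost only $O(\log n)$. We make them and keep the notation.

The weights are now predictable for $(\mathcal H_n)$, and $y_t=\w_t^\top\Delta\mathbf G_t$ is conditionally $\mathcal N(0,\Delta J_t)$. Summation by parts gives
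\begin{equation}\label{eq:parts}
U_n=\sum_{t\le n}y_t+D_n+b_n+\err(I_n),\qquad D_n=\sum_{t\le n}(\Delta\w_t)^\top\mathbf G_{t-1}.
\end{equation}

\emph{Step 3: oscillation of $D$.} Take $t_i=\lceil i^{\rho/\gamma}\rceil$ with $\rho\ge2$. By Lemma \ref{lem:size}(i), the number of draws of arm $k$ in $(t_i,t_{i+1}]$ is of exact order $t_i^{\gamma_k}/i$. So the increments of $J$ and $J^0$ over this window are of exact order $i^{\rho-1}$.

Now let $\rho=2$, so that $t_i^{\gamma/2}\asymp i$. Below, $\epsilon>0$ may decrease from line to line. The same lemma gives
\begin{equation}\label{eq:local}
S_{tk}/S_{t_ik}=(t/t_i)^{\gamma_k}+O(i^{-1-\epsilon}),\qquad t_i\le t\le t_{i+1}.
\end{equation}
Each $\log S_{tk}$ is monotone and grows by $O(1/i)$ on the window. So the total variation of $w_{tk}$ there is
\[
O(t_i^{\gamma-\gamma_k}/i)=O\big(t_i^{-\gamma_k/2}\,t_i^{(\gamma-\gamma_k)/2}\big).
\]

We claim that the oscillation of $w_{tk}$ is $O(t_i^{-\gamma_k/2}i^{-\epsilon})$. For $\gamma_k>\gamma$, this follows from the last bound. For $\gamma_k=\gamma$ and $\beta_k\ne0$, write
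\[
w_{tk}=\beta_k\Big/\sum_s\beta_s^2\sigma_s^2\,S_{tk}/S_{ts}.
\]
The denominator is at least $\beta_k^2\sigma_k^2$. If $\gamma_s=\gamma$, the ratio $S_{tk}/S_{ts}$ oscillates by $O(i^{-1-\epsilon})$, by \eqref{eq:local}. If $\gamma_s>\gamma$, it is $O(i^{-\epsilon})$ and changes by a factor $1+O(1/i)$. This proves the claim.

By \eqref{eq:mod} and \eqref{eq:dds}, $G_{t_ik}=O(t_i^{\gamma_k/2}\sqrt{\log i})$, and $G_{tk}$ oscillates by $O(t_i^{\gamma_k/2}\sqrt{i^{-1}\log i})$ on the window. Therefore, for $n\in[t_i,t_{i+1}]$,
\[
D_n-D_{t_i}=(\w_n-\w_{t_i})^\top\mathbf G_{t_i}+\sum_{t_i<t\le n}(\Delta\w_t)^\top(\mathbf G_{t-1}-\mathbf G_{t_i})=O(i^{-\epsilon}).
\]

\emph{Step 4: absorption.} Apply Lemma \ref{lem:abs}(i) with $T=J$ and $\rho=2$. Then \eqref{eq:parts} becomes
\begin{equation}\label{eq:drift}
U_n=\W^0(J_n)+\int_0^{J_n}\theta+b_n+\err(I_n)
\end{equation}
for an admissible $\theta$. Lemma \ref{lem:abs}(ii) gives \eqref{eq:main}.

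Under the condition in (i), $Q_{tk}$ is $O(t_i^{\gamma_k/2})$ on the window and oscillates by $O(t_i^{\gamma_k/2-\epsilon}/i)$. Also $w_{tk}=O(i\,t_i^{-\gamma_k/2})$. So $b_n$ oscillates by $O(i^{-\epsilon})$, and we apply the lemma to $D_n+b_n$ instead.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
We keep the notation of the last proof. Here $b_n=0$ and $\gamma=\mu_2/\mu_1$. Also $w_{t2}\to-\sigma_2^{-2}$ and $w_{t1}\asymp t^{\gamma-1}\asymp I_t^{-a}$. Thus
\begin{equation}\label{eq:gap}
\Delta J_t-\Delta J_t^0=2C_{12}w_{t1}w_{t2}(\tilde X_{t1}\wedge\tilde X_{t2})=O(I_t^{-a}\Delta J_t^0).
\end{equation}

\emph{Upper bounds.} Put $\lambda_t=(\Delta J_t^0/\Delta J_t)^{1/2}=1+O(I_t^{-a})$. Then $\lambda_ty_t$ is conditionally $\mathcal N(0,\Delta J_t^0)$. By \eqref{eq:parts},
\[
U_n=\sum_{t\le n}\lambda_ty_t+D_n+D'_n+O(\log n),\qquad D'_n=\sum_{t\le n}(1-\lambda_t)y_t.
\]
Choose $\rho\ge2$ with $2a\rho>1$. On the $i$th window for this $\rho$, the predictable variation of $D'$ is $O(i^{\rho-1-2a\rho})$. For a conditionally Gaussian martingale, the probability of moving by $x$ while accumulating variation at most $v$ is at most $2e^{-x^2/(2v)}$. By Borel--Cantelli, $D'$ oscillates by $O(i^{(\rho-1)/2-a\rho+\epsilon})$ for every $\epsilon>0$. For small $\epsilon$, this is $O(i^{\rho/2-1-\epsilon})$.

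Apply Lemma \ref{lem:abs}(i) with $T=J^0$, to $D'$ with this $\rho$ and to $D$ with exponent $2$. The sum of the two admissible processes is admissible. Lemma \ref{lem:abs}(ii), \eqref{eq:J0} and \eqref{eq:mod} give
\[
U_n=\W(I_n)+O(I_n^{1/2-1/\rho}+\log I_n).
\]
For (i), take $\rho=2$. For (ii), take $\rho$ slightly larger than $1/(2a)$.

\emph{Lower bound.} Place $\W$ and the variables of \eqref{eq:drift} on one space, by making them conditionally independent given the experiment. Suppose that $U_n-\W(I_n)=O(I_n^r)$ on an event $\Omega_0$ of positive probability. We compare quadratic variations along a grid.

Fix $0<\epsilon<1/2-2a-r$ and let $T\to\infty$. Put $m=\lceil T^{2a+2\epsilon}\rceil$, $\ell=T/m$ and $v_i=T+i\ell$ for $0\le i\le m$. Let $\nu_i$ be the first $n$ with $I_n\ge v_i$, so that $I_{\nu_i}=v_i+O(1)$. The times $u_i=J_{\nu_i}$ are stopping times for $\W^0$. Since $\Delta J_t\sim\Delta I_t$, almost surely $u_i-u_{i-1}\le2\ell$ for all $i$ once $T$ is large. Define vectors in $\mathbb R^m$ by
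\[
x_i=\W(v_i)-\W(v_{i-1}),\qquad x_i^0=\W^0(u_i)-\W^0(u_{i-1}).
\]
After the time increments are capped at $2\ell$, the variables $(x_i^0)^2-(u_i-u_{i-1})$ are martingale differences with variance at most $c\ell^2$. The same holds for $x_i^2-\ell$. Hence
\[
|\mathbf x|^2=T+O_\PP(T^{1-a-\epsilon}),\qquad|\mathbf x^0|^2=u_m-u_0+O_\PP(T^{1-a-\epsilon}).
\]

Since $N\ge2$ and $Z_{t2}\to0$, we have $f_{12}(\Z_t)\sim NZ_{t2}$. So $\sum_{t\le n}X_{t1}\wedge X_{t2}\sim S_{n2}\sim\sigma_2^2I_n$. The terms in \eqref{eq:gap} all have one sign. With \eqref{eq:J0}, this gives $|u_m-u_0-T|\asymp T^{1-a}$. Therefore, for some positive random variable $\eta$, with probability tending to one,
\[
|\mathbf x-\mathbf x^0|\ge\big||\mathbf x|-|\mathbf x^0|\big|\ge\eta\,T^{1/2-a}.
\]

On the other hand, $\sum_i(\int_{u_{i-1}}^{u_i}\theta)^2\le2\ell\int_0^\infty\theta^2$ by Cauchy--Schwarz. So on $\Omega_0$, \eqref{eq:drift} and \eqref{eq:mod} give
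\[
|\mathbf x-\mathbf x^0|=O(\sqrt m\,T^r+\sqrt\ell)=O(T^{a+\epsilon+r}+T^{1/2-a-\epsilon})=o(T^{1/2-a}).
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
By \eqref{eq:JV} and Lemma \ref{lem:size}(ii), $I_n^2\hat\sigma_{h,n}^2\sim J_n$. So $\hat I_n/J_n$ has a positive finite limit, and \eqref{eq:main} gives
\begin{equation}\label{eq:psi}
\Psi_n=\{1+o(1)\}\,\W(J_n)/\sqrt{J_n}+o(1).
\end{equation}

We handle the random time scale by mixing, as in Zhang (2014). Let $\omega(u)=\sqrt{(1+u)\log(e+u)}$. Consider the separable Banach space of continuous $f$ on $[0,\infty)$ with $f/\omega\to0$, normed by $\sup|f|/\omega$. It contains almost all Brownian paths.

For fixed $v$, the process $n^{-\gamma/2}\W(n^\gamma\cdot)$ is within $o(1)$ of a process independent of $(\W(u))_{u\le v}$. It is therefore asymptotically independent of any fixed random variable, in particular of $\lim J_n/n^\gamma$. The map $(f,s)\mapsto f(s\,\cdot)/\sqrt s$ is continuous for $s>0$. Hence $\W_n=\W(J_n\cdot)/\sqrt{J_n}$ converges in distribution to Brownian motion in this space.

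Since $J_{\lfloor nt^{1/\gamma}\rfloor}/J_n\to t$ uniformly, \eqref{eq:psi} gives the first claim. Any fixed initial set of stages is negligible there, because of the factor $\sqrt t$.

For the second claim, put $F(f)=\sup_{u\ge1}|f(u)|/\sqrt{u(c^2+\log u)}$, which is a continuous functional. The clock $J_n$ has bounded increments. So \eqref{eq:psi} and \eqref{eq:mod} give
\[
\sup_{n\ge m}\frac{|\Psi_n|}{\{c^2+\log^+(\hat I_n/\hat I_m)\}^{1/2}}=\{1+o(1)\}F(\W_m)+o(1).
\]
Robbins and Siegmund (1970) showed that $\PP(F(\W)\ge1)=2\{1-\Phi(c)+c\,\Phi'(c)\}$. Finally, $\PP(F(\W)=1)=0$, because the supremum is attained and a Brownian path that touches a smooth boundary crosses it.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Berkes, I., Liu, W. and Wu, W. B. (2014). Koml\'os--Major--Tusn\'ady approximation under dependence. \emph{Ann. Probab.} 42, 794--817.

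Bibaut, A., Kallus, N. and Lindon, M. (2022). Near-optimal non-parametric sequential tests and confidence sequences with possibly dependent observations. arXiv:2212.14411.

Erd\H os, P. and R\'enyi, A. (1970). On a new law of large numbers. \emph{J. Analyse Math.} 23, 103--111.

Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.

Goldstein, S. (1979). Maximal coupling. \emph{Z. Wahrsch. Verw. Gebiete} 46, 193--204.

G\"otze, F. and Zaitsev, A. Yu. (2009). Bounds for the rate of strong approximation in the multidimensional invariance principle. \emph{Theory Probab. Appl.} 53, 59--80.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Hu, F. and Zhang, L.-X. (2004). Asymptotic properties of doubly adaptive biased coin designs for multitreatment clinical trials. \emph{Ann. Statist.} 32, 268--301.

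Imbens, G., Masoero, L., Rakhlin, A., Richardson, T. S. and Vijaykumar, S. (2026). Demonstration experiments. arXiv:2603.06941.

Jacod, J. and Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

Kabanov, Yu. M., Liptser, R. Sh. and Shiryaev, A. N. (1977). On the question of absolute continuity and singularity of probability measures. \emph{Math. USSR-Sb.} 33, 203--221.

Kiefer, J. (1969). On the deviations in the Skorokhod--Strassen approximation scheme. \emph{Z. Wahrsch. Verw. Gebiete} 13, 321--332.

Koml\'os, J., Major, P. and Tusn\'ady, G. (1975, 1976). An approximation of partial sums of independent RV's and the sample DF, I, II. \emph{Z. Wahrsch. Verw. Gebiete} 32, 111--131; 34, 33--58.

Lan, K. K. G. and DeMets, D. L. (1983). Discrete sequential boundaries for clinical trials. \emph{Biometrika} 70, 659--663.

May, C. and Flournoy, N. (2009). Asymptotics in response-adaptive designs generated by a two-color, randomly reinforced urn. \emph{Ann. Statist.} 37, 1058--1078.

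Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.} 41, 1410--1429.

Robbins, H. and Siegmund, D. (1974). Sequential tests involving two populations. \emph{J. Amer. Statist. Assoc.} 69, 132--139.

Waudby-Smith, I., Arbour, D., Sinha, R., Kennedy, E. H. and Ramdas, A. (2024). Time-uniform central limit theory and asymptotic confidence sequences. \emph{Ann. Statist.} 52, 2613--2640.

Yang, L., Hu, J., Li, J. and Bai, Z. (2024). Asymptotic properties of a multicolored random reinforced urn model with an application to multi-armed bandits. arXiv:2406.10854.

Yang, L., Yan, X. and Jiang, D. (2026). Asymptotic theory and sequential testing for adaptive bandits. arXiv:2602.22768.

Zaitsev, A. Yu. (2002). Estimates for the strong approximation in multidimensional central limit theorem. \emph{Proc. ICM 2002}, Vol. III; arXiv:math/0304373. Theorem 3 is proved in \emph{Teor. Veroyatnost. i Primenen.} 45 (2000), 718--738; 46 (2001), 535--561 and 744--769.

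Zhang, L.-X. (2014). A Gaussian process approximation for two-color randomly reinforced urns. \emph{Electron. J. Probab.} 19; arXiv:1104.3392.

Zhu, H. and Hu, F. (2010). Sequential monitoring of response-adaptive randomized clinical trials. \emph{Ann. Statist.} 38, 2218--2241.

\endgroup
\end{document}
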